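# THE PRICE OF GRADIENT CONSISTENCY IN SMOOTHING DIRECT SEARCH FOR COMPOSITE NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for a composite function $G(F(x))$ replace the known nonsmooth function $G$ by a smooth one with error $C\mu$ and gradient Lipschitz constant $\Gamma/\mu$. Their convergence theory assumes that limits of the smoothed gradients are Clarke subgradients of the composite function. We ask how large $C\Gamma$ must be if this is to hold for every continuously differentiable $F$, up to an error $\epsilon$ relative to the $\ell_2\to\ell_1$ norm of $F'$. When $G$ is a sum of $m$ absolute values minus $m$ others, $\epsilon\in(0,1)$ is fixed, and $1/(2\epsilon)$ is not an integer, we prove that the least possible $C\Gamma$ has order $m^{\lceil 1/(2\epsilon)\rceil}$ as $m\to\infty$. The lower bound covers all smoothing functions of $G$, separable or not, and an average of Huber functions attains it. For piecewise affine $G$, we can have $\epsilon=0$ with finite $C\Gamma$ exactly when $G$ is convex or concave near each point. Among term-by-term smoothings with a fixed profile, the same exponents govern the worst-case stationarity reached by the Monte Carlo smoothing direct search method of Chen, Kelley, Xu, and Zhang. We also give a censored regression problem on which that method, with its standard smoothing and small initial parameters, converges to a nonstationary point.

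**Key words.** Smoothing functions, gradient consistency, lower bounds, direct search, Monte Carlo simulation, Clarke stationarity

**AMS subject classifications.** 49J52, 65K05, 90C30, 90C56

## 1. Introduction.

Let $X\subset R^n$ be a compact box with nonempty interior, and consider the problem

$$\min_{x\in X}\ f(x)=G(F(x)).\tag{1.1}$$

Here $G:R^M\to R$ is locally Lipschitz continuous and known, while $F:R^n\to R^M$ is continuously differentiable and available only through simulation. An explicit dependence of $G$ on $x$ can be absorbed by appending $x$ to $F(x)$.

Chen, Kelley, Xu, and Zhang [7] choose a smoothing function $\hat G$ of $G$ and apply coordinate search to Monte Carlo estimates of

$$\hat f(x,\mu)=\hat G(F(x),\mu).\tag{1.2}$$

They prove that, with probability one, the iterates have a Clarke stationary accumulation point [7, Theorem 3.1]. Their Assumption 2.1 asks three things of $\hat f$: an error $O(\mu)$, a bounded gradient with Lipschitz constant $O(1/\mu)$, and gradient consistency. The last of these ensures that every limit of $\nabla\hat f(y,\mu)$ as $y\to x$ and $\mu\downarrow0$ lies in the Clarke subdifferential $\partial f(x)$.

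When $F'$ is Lipschitz continuous, the first two requirements follow from bounds $C\mu$ and $\Gamma/\mu$ for $\hat G$ alone. Gradient consistency depends on how the image of $F$ meets the kinks of $G$. Since $F$ is not known exactly, one would like a single $\hat G$ that is consistent, or nearly so, for every $F$. This paper determines the cost of that requirement for the basic function with kinks of both signs,

$$G_m(a,b)=\|a\|_1-\|b\|_1,\qquad a,b\in R^m.\tag{1.3}$$

Such kinks occur in the censored regression model of [7, §4.1]. For example, the directional derivative at the origin of

$$\sum_{i=1}^m\log(1+|a_i|)+\sum_{i=1}^m(\max(b_i,0)-1)^2\tag{1.4}$$

is $G_m$ plus a linear function.

We call $C\Gamma$ the condition number of the smoothing. We call the worst distance from a limiting gradient to $\partial f(x)$, relative to the $\ell_2\to\ell_1$ norm of $F'(x)$, its defect. The main result is Theorem 2.8. It implies that, for each fixed integer $q\ge1$, the least defect of a smoothing of $G_m$ with condition number at most $\kappa$ tends to

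$$\frac1{2q}\qquad\text{as } m\to\infty\ \text{ with }\ m^q\ll\kappa\ll m^{q+1}.\tag{1.5}$$

The optimal trade-off is therefore a staircase. Huber smoothing has condition number $m/2$ and defect at most $1/2$, and no smoothing does asymptotically better until the condition number reaches order $m^2$. With only $O(1/\epsilon)$ kinks, defect $\epsilon$ already forces a condition number exponential in $1/\epsilon$.

Gradient consistency for smoothings built from those of Chen and Mangasarian [5] was studied by Chen [6]. The closest work is that of Burke, Hoheisel, and Kanzow [4], who prove composition rules under additional hypotheses such as regularity or rank conditions. Burke and Hoheisel [3] treat convex outer functions. Schechtman [14] shows that definable smoothings are consistent on a dense open set, and notes that other gradient limits can occur elsewhere. The constants $C$ and $\Gamma$ enter the complexity bounds of smoothing methods [1, 10]. To our knowledge, no earlier result bounds their product from below in terms of consistency.

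Kornowski and Shamir [13] and Jordan et al. [12] prove lower bounds for smoothing procedures that make few oracle calls. Here $G$ is explicit and the work spent on evaluating $\hat G$ is unrestricted. The obstruction comes from the form (1.2), which uses $F$ at one point only. Mollification of $f$ in the variable $x$ is gradient consistent [9], but is not of this form. That cancelling kinks can create artificial derivatives is familiar from automatic differentiation [2]. Our lower bound links such cancellations across $q$ different scales at a single point.

In section 2 we prove the bounds on the condition number and characterize the piecewise affine functions for which the defect can vanish. In section 3 we derive upper and lower bounds for the method of [7]. Section 4 contains the censored regression example.

## 2. Smoothing functions for an unknown inner map.

We write $\|\cdot\|$ for the Euclidean norm, $|z|$ for the componentwise absolute value, $e_i$ for a coordinate vector, and $e$ for the vector of ones. The Clarke directional derivative $f^\circ(x;\cdot)$ is the support function of $\partial f(x)$ [8]. Gradients of smoothing functions are taken with $\mu$ fixed.

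**DEFINITION 2.1.** *Let $\hat G(\cdot,\mu)$, $\mu>0$, be continuously differentiable functions. We call $\hat G$ a smoothing of $G$ with condition number $C\Gamma$, where $C,\Gamma>0$, if*

$$|\hat G(z,\mu)-G(z)|\le C\mu,\qquad \|\nabla\hat G(z,\mu)-\nabla\hat G(z',\mu)\|\le\frac\Gamma\mu\|z-z'\|\tag{2.1}$$

*for all $z,z'$ and all sufficiently small $\mu$.*

Rescaling $\mu$ changes $C$ and $\Gamma$ but preserves their product. We say that (2.1) holds near $\bar z$ if it holds for $z,z'$ in a fixed neighborhood of $\bar z$.

**DEFINITION 2.2.** *The defect of $\hat G$ is at most $\epsilon$ if, for every $n$, every continuously differentiable $F:R^n\to R^M$, and every limit*

$$v=\lim_{j\to\infty}\nabla\hat f(x_j,\mu_j),\qquad x_j\to x,\quad\mu_j\downarrow0,\tag{2.2}$$

*we have*

$$\operatorname{dist}(v,\partial f(x))\le\epsilon L_F(x),\qquad L_F(x):=\max_{\|u\|\le1}\|F'(x)u\|_1.\tag{2.3}$$

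The function $G_m$ is 1-Lipschitz in the $\ell_1$ norm, so $L_F(x)$ is the chain rule bound on the subgradients of $G_m\circ F$. If gradient consistency holds for every $F$, then the defect is zero.

### 2.1. A lower bound.

We first remove the parameter $\mu$.

**LEMMA 2.3.** *Suppose that $G$ has the directional derivative $g=G'(\bar z;\cdot)$ and that (2.1) holds near $\bar z$. Then there are a sequence $\mu_j\downarrow0$ and a function $H$ with $\Gamma$-Lipschitz gradient such that*

$$|H(z)-g(z)|\le C,\qquad\nabla\hat G(\bar z+\mu_jz,\mu_j)\to\nabla H(z)\qquad\text{for all } z\in R^M.$$

*Proof.* Let $H_\mu(z)=[\hat G(\bar z+\mu z,\mu)-G(\bar z)]/\mu$. On each ball and for small $\mu$, these functions are uniformly bounded and have $\Gamma$-Lipschitz gradients. Hence their gradients are uniformly bounded as well. By the Arzelà–Ascoli theorem and a diagonal argument, some sequence $H_{\mu_j}$ converges locally uniformly, together with its gradients, to a function $H$. Passing to the limit in (2.1) gives the result. ∎

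We call a pair $(z,d)$ of vectors in $R^{2m}$ *balanced* if $\|d\|_1=1$, $G_m(d)=0$, and $z$ agrees with a multiple of $d$ on the support of $d$. In that case $G_m$ is constant on the line through $z$ with direction $d$, and $(z,-d)$ is also balanced.

The next lemma shows that a smooth approximation cannot be almost constant along all these lines unless it is badly conditioned.

**LEMMA 2.4.** *Let $q\ge1$ be an integer and $\epsilon\ge0$, and assume that*

$$\eta:=1-2(q-1)\epsilon>0,\qquad k:=\lfloor m/q\rfloor\ge1+8/\eta.\tag{2.4}$$

*Let $H$ have a $\Gamma$-Lipschitz gradient and satisfy $|H-G_m|\le C$. If $|\nabla H(z)^Td|\le\epsilon$ for every balanced pair $(z,d)$, then*

$$C\Gamma\ge\eta^2k^q/16.\tag{2.5}$$

*Proof.* Choose disjoint sets $B_0,\dots,B_{q-1}$ of $k$ coordinates each. Take $B_j$ among the coordinates of $a$ when $j$ is even and among those of $b$ when $j$ is odd. Let $\mathbf 1_j$ be the indicator vector of $B_j$, and put

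$$u_0^\pm=\pm\mathbf 1_0,\qquad u_j^\pm=\mathbf 1_j\quad(j\ge1),\qquad z^\pm=\sum_{j=0}^{q-1}k^ju_j^\pm.$$

Thus one coordinate of $z^\pm$ in $B_j$ is as large as the $\ell_1$ norm of the whole block $B_{j-1}$. For $\rho\ge0$, define the average signed slope of $H$ on the $j$-th block by

$$s_j(\rho)=\frac{(-1)^j}{2k}\left[\nabla H(\rho z^+)^Tu_j^++\nabla H(\rho z^-)^Tu_j^-\right].$$

For $G_m$ itself and $\rho>0$, these slopes would all equal 1. We show that for $H$ they stay away from 1.

Since $\|\rho z^+-\rho z^-\|=2\rho\sqrt k$ and $\|\mathbf 1_0\|=\sqrt k$,

$$|s_0(\rho)|\le\Gamma\rho.\tag{2.6}$$

For $j\ge1$ and $i\in B_j$, let

$$d_i^\pm=\tfrac12\left(e_i+u_{j-1}^\pm/k\right).$$

Then $\|d_i^\pm\|_1=1$, and $G_m(d_i^\pm)=0$ because $B_j$ and $B_{j-1}$ enter $G_m$ with opposite signs. On the support of $d_i^\pm$ we have $\rho z^\pm=2\rho k^jd_i^\pm$. Hence $(\rho z^\pm,d_i^\pm)$ is balanced. The average of $\nabla H(\rho z^\pm)^Td_i^\pm$ over $i\in B_j$ and both signs equals $(-1)^j(s_j-s_{j-1})/2$. Therefore

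$$|s_j(\rho)-s_{j-1}(\rho)|\le2\epsilon.\tag{2.7}$$

By (2.6) and (2.7), for $0\le\rho\le\eta/(2\Gamma)$ and $0\le j\le q-1$,

$$|s_j(\rho)|\le\eta/2+2(q-1)\epsilon=1-\eta/2.\tag{2.8}$$

Now consider the averaged error

$$E(\rho)=\tfrac12\left[(G_m-H)(\rho z^+)+(G_m-H)(\rho z^-)\right].$$

Since $G_m(\rho z^\pm)=\rho\sum_j(-1)^jk^{j+1}$, we have

$$E'(\rho)=\sum_{j=0}^{q-1}(-1)^jk^{j+1}(1-s_j(\rho)).$$

By (2.8), each factor $1-s_j$ lies in $[\eta/2,2]$. The last term dominates, and (2.4) gives

$$(-1)^{q-1}E'(\rho)\ge k^q\left(\frac\eta2-\frac2{k-1}\right)\ge\frac{\eta k^q}4 .$$

Integrating over $[0,\eta/(2\Gamma)]$ and using $|E|\le C$, we obtain $2C\ge\eta^2k^q/(8\Gamma)$. ∎

The following theorem applies to both (1.3) and (1.4).

**THEOREM 2.5.** *Let $G(z)=\Phi(z,|z|)$ on $R^{2m}$, where $\Phi$ is continuously differentiable and its gradient in the second argument satisfies $\nabla_2\Phi(0,0)=(e,-e)$. Assume (2.4). If $\hat G$ satisfies (2.1) near the origin and has defect at most $\epsilon$, then (2.5) holds. It suffices to require (2.3) at $x=0$ for linear maps $F:R^2\to R^{2m}$.*

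*Proof.* We have $G'(0;z)=\ell^Tz+G_m(z)$ with $\ell=\nabla_1\Phi(0,0)$. Take $H$ and $\mu_j$ from Lemma 2.3, and suppose that (2.5) fails. Lemma 2.4, applied to $H(z)-\ell^Tz$, gives a balanced pair $(z,d)$ with

$$\epsilon_1:=\nabla H(z)^Td-\ell^Td>\epsilon.$$

Write $z=\alpha d+z'$, where $d$ and $z'$ have disjoint supports. For $\delta>0$, let $F(\xi_1,\xi_2)=\xi_1d+\delta\xi_2z'$. Then $|F(\xi)|=|\xi_1||d|+\delta|\xi_2||z'|$, so for $\xi_1\xi_2\ne0$,

$$\frac{\partial f}{\partial\xi_1}=\nabla_1\Phi^Td+\operatorname{sign}(\xi_1)\,\nabla_2\Phi^T|d|.$$

This tends to $\ell^Td$ as $\xi\to0$, because $\nabla_2\Phi(0,0)^T|d|=G_m(d)=0$. The set $\partial f(0)$ is the convex hull of the limits of gradients taken outside any null set [8, Theorem 2.5.1]. Hence each of its elements has first component $\ell^Td$.

At $x_j=\mu_j(\alpha,1/\delta)$ we have $F(x_j)=\mu_jz$. Thus $\nabla\hat f(x_j,\mu_j)$ converges to a vector with first component $\ell^Td+\epsilon_1$. Now (2.3) gives $\epsilon_1\le\epsilon(1+\delta\|z'\|_1)$, which is false for small $\delta$. ∎

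For $\epsilon>0$, take $q=\lceil1/(4\epsilon)\rceil$ and $m=17q$. Then $\eta>1/2$ and $k=17$, so defect at most $\epsilon$ implies

$$C\Gamma\ge17^q/64\ge2^{1/\epsilon}/64.\tag{2.9}$$

In particular, no bound polynomial in both $m$ and $1/\epsilon$ is possible.

### 2.2. A smoothing function that attains the bound.

For $\theta>0$, let $\omega(\cdot,\theta)$ be the Huber function [11], normalized as

$$\omega(\zeta,\theta)=\begin{cases}(\zeta^2+\theta^2)/(2\theta),&|\zeta|\le\theta,\\ |\zeta|,&|\zeta|>\theta.\end{cases}$$

Given an integer $q\ge1$ and a ratio $R\ge1$, set $\theta_j=R^{1-j}\mu$ for $0\le j\le q$, and define

$$\sigma(\zeta,\mu)=\frac1q\sum_{j=1}^q\omega(\zeta,\theta_j).\tag{2.10}$$

Then

$$0\le\sigma(\zeta,\mu)-|\zeta|\le\mu/2,\qquad|\sigma'|\le1,\qquad\operatorname{Lip}\sigma'(\cdot,\mu)\le R^{q-1}/\mu.\tag{2.11}$$

We compare $\sigma'$ with an average of central differences of the absolute value. The weights are those of the trapezoidal rule: $\lambda_0=\lambda_q=1/(2q)$ and $\lambda_j=1/q$ for $0<j<q$. They do not depend on $\zeta$ or on the direction, so one average serves all coordinates at once.

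**LEMMA 2.6.** *For all $\zeta\in R$ and $\delta\in[-1,1]$,*

$$\left|\sigma'(\zeta,\mu)\delta-\sum_{j=0}^q\lambda_j\frac{|\zeta+\theta_j\delta|-|\zeta-\theta_j\delta|}{2\theta_j}\right|\le\frac{|\delta|}{2q}+\frac1R.\tag{2.12}$$

*Proof.* The expression inside the outer absolute value is odd in $\zeta$ and in $\delta$, so we may assume that $\zeta\ge0$ and $\delta>0$. The function $p(\theta)=\min\{1,\zeta/\theta\}$ is nonincreasing with values in $[0,1]$. We have $\omega'(\zeta,\theta)=p(\theta)$, and the $j$-th central difference equals $\delta p(\theta_j\delta)$. The left side of (2.12) is therefore

$$\frac\delta q\left|\sum_{j=1}^q\left(p(\theta_j)-\frac{p(\theta_{j-1}\delta)+p(\theta_j\delta)}2\right)\right|.$$

If $\delta<1/R$, this is at most $\delta<1/R$. Otherwise $\theta_j\delta\le\theta_j\le\theta_{j-1}\delta$. The $j$-th summand then has absolute value at most $[p(\theta_j\delta)-p(\theta_{j-1}\delta)]/2$, and these bounds telescope to at most $1/2$. ∎

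The upper bound holds for all functions with one layer of kinks. Let $\Phi$ and $F:R^n\to R^M$ be continuously differentiable, and put

$$f(x)=\Phi(x,F(x),|F(x)|),\qquad\hat f(x,\mu)=\Phi(x,F(x),\sigma(F(x),\mu)),\tag{2.13}$$

where $\sigma$ acts componentwise. Write $w(x)=\nabla_3\Phi(x,F(x),|F(x)|)$.

**THEOREM 2.7.** *For the functions (2.13), every limit (2.2) satisfies*

$$\operatorname{dist}(v,\partial f(x))\le\left(\frac1{2q}+\frac MR\right)\|w(x)\|_\infty L_F(x).\tag{2.14}$$

*If instead $q$ and $R$ depend on $\mu$, with $q\to\infty$, $R\to\infty$, and $R\mu\to0$ as $\mu\downarrow0$, then $v\in\partial f(x)$.*

*Proof.* Fix $u$ such that $d=F'(x)u$ satisfies $\|d\|_1\le1$. Let $w=w(x)$ and $\alpha=\nabla_1\Phi^Tu+\nabla_2\Phi^Td$, with derivatives evaluated at $(x,F(x),|F(x)|)$. By (2.11), as $y\to x$ and $\mu\downarrow0$,

$$\nabla\hat f(y,\mu)^Tu=\alpha+\sum_iw_i\sigma'(F_i(y),\mu)d_i+o(1).$$

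As $y\to x$ and $\theta\downarrow0$, continuous differentiability gives $F(y\pm\theta u)=F(y)\pm\theta d+o(\theta)$, and hence

$$\frac{f(y+\theta u)-f(y-\theta u)}{2\theta}=\alpha+\sum_iw_i\frac{|F_i(y)+\theta d_i|-|F_i(y)-\theta d_i|}{2\theta}+o(1).$$

The upper limit of the left side is at most $f^\circ(x;u)$. Average the second expansion over $\theta=\theta_0,\dots,\theta_q$ with weights $\lambda_j$. The error terms are uniformly small because $\theta_j\le R\mu\to0$. Applying Lemma 2.6 to each coordinate gives

$$v^Tu\le f^\circ(x;u)+c,\qquad c=\left(\frac1{2q}+\frac MR\right)\|w\|_\infty.$$

When $q,R\to\infty$, the same inequality holds with $c=0$.

For arbitrary $u$, apply this to $u/\beta$ and let $\beta\downarrow\|F'(x)u\|_1$. We obtain

$$v^Tu\le f^\circ(x;u)+cL_F(x)\|u\|.$$

The right side is the support function of the set of points within distance $cL_F(x)$ of $\partial f(x)$. That set is closed and convex, so it contains $v$. ∎

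Let $\kappa^*(m,\epsilon)$ be the infimum of the condition numbers of all smoothings of $G_m$ with defect at most $\epsilon$.

**THEOREM 2.8.** *Let $\epsilon\in(0,1)$ be such that $1/(2\epsilon)$ is not an integer, and let $q=\lceil1/(2\epsilon)\rceil$. For all $m$ satisfying (2.4),*

$$\frac{(1-2(q-1)\epsilon)^2}{16}\left\lfloor\frac mq\right\rfloor^q\ \le\ \kappa^*(m,\epsilon)\ \le\ \frac12\left(\frac{4q}{2q\epsilon-1}\right)^{q-1}m^q.\tag{2.15}$$

*In particular, $\kappa^*(m,\epsilon)=\Theta\big(m^{\lceil1/(2\epsilon)\rceil}\big)$ as $m\to\infty$ with $\epsilon$ fixed.*

*Proof.* The lower bound is Theorem 2.5. For the upper bound, take

$$\hat G(a,b,\mu)=\sum_{i=1}^m[\sigma(a_i,\mu)-\sigma(b_i,\mu)],\qquad R=\frac{4qm}{2q\epsilon-1}.\tag{2.16}$$

Theorem 2.7 with $M=2m$ bounds the defect by $1/(2q)+2m/R=\epsilon$. By (2.11), the bounds (2.1) hold with $C=m/2$ and $\Gamma=R^{q-1}$. ∎

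Applying the theorem with $\epsilon$ slightly above and slightly below $1/(2q)$ proves (1.5).

### 2.3. Exact consistency.

For a fixed $G$ one might hope that some finite condition number gives defect zero. Among piecewise affine functions, this happens only in the cases covered by the classical chain rule. We call $G$ piecewise $C^1$ if it is locally a continuous selection of finitely many continuously differentiable functions.

**THEOREM 2.9.** *Let $G$ be piecewise $C^1$. If $\hat G$ has defect zero and satisfies (2.1) near $\bar z$, then $G'(\bar z;\cdot)$ is convex or concave. A continuous piecewise affine function with finitely many pieces has a smoothing with finite condition number and defect zero if and only if each point has a neighborhood on which the function is convex or concave.*

The proof is in Appendix A. If [7, Assumption 2.1] held for (1.2) for every affine $F$ and every box, then taking $F$ to be the identity would give (2.1) near every point. The proof of necessity uses only affine maps. Hence no smoothing of even $|z_1|-|z_2|$ can secure that assumption for all inner maps.

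## 3. Smoothing direct search with Monte Carlo simulations.

We recall the method of [7], grouping its iterations into stages. Its parameters are $h_0,\mu_0,N_0>0$, $\tau\in(0,1)$, and $\gamma>1$.

> **Algorithm** `mc_smoothing_search` [7]
>
> Choose $x\in X$. For $t=0,1,2,\dots$:
>
> 1. Set $h_t=2^{-t}h_0$, $\mu_t=2^{-\tau t}\mu_0$, and $N_t=4^{\gamma t}N_0$. Let $\tilde f_t$ be a Monte Carlo estimate of $\hat f(\cdot,\mu_t)$ with sample size $N_t$.
> 2. While some point $x\pm h_te_i$ in $X$ has a smaller value of $\tilde f_t$ than $x$, move to the best such point.
> 3. Record the point of stencil failure, $\tilde x_t=x$.

As in the analysis of [7], one realization $\tilde f_t$ is used throughout a stage. Each stage is then finite, since it descends strictly on a finite grid. Stationarity is measured by

$$\tilde\chi(x)=\min_{v\in\partial f(x)}\ \max_{x+d\in X,\ \|d\|\le1}-d^Tv.$$

The sampling hypotheses of [7, Theorem 3.1] imply the following.

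**ASSUMPTION 3.1.** *The estimates $\tilde f_t$ are independent. For each $p\in(0,1/2)$ there are $c>0$ and $\delta<1$ such that, for all large $t$,*

$$\operatorname{Prob}\left(\sup_{x\in X}|\tilde f_t(x)-\hat f(x,\mu_t)|\ge cN_t^{-p}\right)\le\delta.$$

The next proof follows that of [7, Theorem 3.1], with Theorem 2.7 in place of the consistency hypothesis.

**THEOREM 3.1.** *Apply the algorithm to (2.13) under Assumption 3.1. With probability one, the iterates have an accumulation point $x$ with*

$$\tilde\chi(x)\le\left(\frac1{2q}+\frac MR\right)\|w(x)\|_\infty L_F(x).\tag{3.1}$$

*If instead $\mu_0\le1$ and $q=R=1+\lfloor\sqrt{\log(1/\mu)}\rfloor$, then with probability one they have an accumulation point with $\tilde\chi(x)=0$.*

*Proof.* In both cases $R^{q-1}=\mu_t^{-o(1)}$, while $h_t/\mu_t$ is a constant multiple of $\mu_t^{1/\tau-1}$. Thus $R^{q-1}h_t/\mu_t\to0$. By (2.11) and the uniform continuity of $\nabla\Phi$ and $F'$ on compact sets, the gradients of $\hat f$ are bounded on $X$ and

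$$\sup_{\|y-\tilde x_t\|\le h_t}\|\nabla\hat f(y,\mu_t)-\nabla\hat f(\tilde x_t,\mu_t)\|\to0.\tag{3.2}$$

Choose $p\in(1/(2\gamma),1/2)$, so that $N_t^{-p}=o(h_t)$. By the second Borel–Cantelli lemma, with probability one the sampling error is below $cN_t^{-p}$ at infinitely many stages. Pass to a subsequence of these stages on which $\tilde x_t\to x$ and $\nabla\hat f(\tilde x_t,\mu_t)\to v$.

Let $u=\pm e_i$ be a feasible direction at $x$. Since $X$ is a box, $\tilde x_t+h_tu\in X$ for large $t$ in the subsequence. Stencil failure gives

$$\hat f(\tilde x_t+h_tu,\mu_t)-\hat f(\tilde x_t,\mu_t)\ge-2cN_t^{-p}.$$

Dividing by $h_t$ and using (3.2), we obtain $v^Tu\ge0$. Every feasible direction is a nonnegative combination of such vectors $u$. Hence $\tilde\chi(x)\le\operatorname{dist}(v,\partial f(x))$, and Theorem 2.7 completes the proof. ∎

Consider in particular a smooth function plus $G_m(F(x))$, with $L_F\le1$. For $\epsilon$ and $q$ as in Theorem 2.8, the smoothing (2.16) guarantees an accumulation point with $\tilde\chi\le\epsilon$, and its condition number is $O(m^q)$. We now show that this order is optimal for the algorithm itself among smoothings of the form

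$$\hat G(a,b,\mu)=\mu\sum_{i=1}^m[\psi(a_i/\mu)-\psi(b_i/\mu)].\tag{3.3}$$

This class contains (2.16), term-by-term convolution with a fixed kernel as in [5], and the choice $\psi(\zeta)=\sqrt{\zeta^2+4}$ of [7, Appendix A].

**THEOREM 3.2.** *Let $q\ge1$ be an integer, $\epsilon>0$, and $\eta=1-2(q-1)\epsilon>0$. Suppose that (3.3) is a smoothing of $G_m$ with $C\Gamma<\eta^2m^q/4$. Then there are $d\in R^{2m}$ with $\|d\|_1=1$ and constants $\beta,r>0$ with the following property. Apply the algorithm, with exact evaluations and any $\tau\in(0,1)$, to*

$$f(x)=-\epsilon x+G_m(xd),\qquad X=[-1,1].$$

*If $-1\le x_0\le-\beta\mu_0$ and $h_0\le r\mu_0$, then $\tilde\chi=\epsilon$ at every iterate and every accumulation point.*

*Proof.* By (2.1), $\psi'$ is $\Gamma$-Lipschitz. Taking all $a_i$ equal and all $b_i$ equal shows that any two values of $\psi-|\cdot|$ differ by at most $C/m$. We may assume that $\psi'(0)\ge0$, since otherwise we can replace $\psi(\zeta)$ by $\psi(-\zeta)$ and $d$ by $-d$.

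We claim that

$$\psi'(\zeta_0/m)-\psi'(\zeta_0)>2\epsilon\quad\text{for some }\zeta_0<0.\tag{3.4}$$

Suppose not, and let $T=\eta m^{q-1}/(2\Gamma)$. For $-T\le\zeta<0$, applying the opposite inequality $q-1$ times gives

$$\psi'(\zeta)\ge\psi'(\zeta/m^{q-1})-2(q-1)\epsilon\ge-1+\eta/2.$$

Then $\psi-|\cdot|$ increases by at least $\eta T/2$ on $[-T,0]$. This implies $C\Gamma\ge\eta^2m^q/4$, a contradiction.

Take $d=(e/(2m),\,e_1/2)$. Then $G_m(xd)=0$, so $f(x)=-\epsilon x$ and $\tilde\chi=\epsilon$ on $[-1,0]$. On the other hand,

$$\hat f'(x,\mu)=-\epsilon+\tfrac12[\psi'(\zeta/m)-\psi'(\zeta)],\qquad\zeta=x/(2\mu).$$

Let $\beta=-2\zeta_0$. By (3.4) there is $r>0$ such that, for every $\mu$, $\hat f(\cdot,\mu)$ is strictly increasing within distance $r\mu$ of $-\beta\mu$.

Since $h_t\le r\mu_t$, no accepted step in stage $t$ leaves $(-\infty,-\beta\mu_t]$. These half-lines increase with $t$, and the first contains $x_0$. Hence all iterates are negative. ∎

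For $\psi(\zeta)=\sqrt{\zeta^2+4}$ we have $C=2m$ and $\Gamma=1/2$. Theorem 3.2 with $q=2$ then applies to every positive $\epsilon<1/2-1/\sqrt m$.

For arbitrary smoothings we obtain a statement about a single stage. It also allows $\hat G$ to depend on $x$, as it may in [7].

**PROPOSITION 3.3.** *Assume (2.4), let $0<\epsilon'<\epsilon$, and put $G(x,z)=-\epsilon'x+G_m(z)$ and $X=[-1,2]$. Suppose that $\hat G(\cdot,\cdot,\mu)$ is continuously differentiable and within $C\mu$ of $G$, and that $\nabla_z\hat G$ is $(\Gamma/\mu)$-Lipschitz in $z$. If $C\Gamma<\eta^2k^q/16$ and $2C\mu\le\epsilon-\epsilon'$, then there is an affine $F$, depending on $\mu$, with $L_F=1$ and the following property. For every sufficiently small stencil size, a stage with exact evaluations that starts in $[-1,0]$ ends at a point with $\tilde\chi=\epsilon'$.*

*Proof.* Apply Lemma 2.4, with constants $C\mu$ and $\Gamma/\mu$, to

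$$H(z)=\int_0^1[\hat G(x,z,\mu)+\epsilon'x]\,dx.$$

We obtain a balanced pair $(z,d)$ with $\nabla H(z)^Td>\epsilon$. Moreover,

$$\int_0^1\partial_x\hat G(x,z,\mu)\,dx\ge-\epsilon'-2C\mu\ge-\epsilon.$$

Hence $\partial_x\hat G+\nabla_z\hat G^Td>0$ at $(\bar x,z)$ for some $\bar x\in[0,1]$.

Let $F(x)=z+(x-\bar x)d$. Then $f(x)=G(x,F(x))$ is affine with slope $-\epsilon'$, while $\hat f(\cdot,\mu)$ is strictly increasing near $\bar x$. For a small stencil the search cannot pass $\bar x$. It therefore stops in $[-1,1]$, where $\tilde\chi=\epsilon'$. ∎

## 4. An example from censored regression.

The loss $(\max(c^Tx,0)-y)^2$ is treated as convex in [7, §4.1], but it has a concave kink when $y>0$. At the origin this kink meets the convex kinks of the penalty, and one variable is enough to cause failure.

Let $c=1/50$, let $y$ be uniform on $[29,31]$, and consider

$$f(x)=E[(\max(cx,0)-y)^2]+\log(1+|x|),\qquad X=[-1,1].\tag{4.1}$$

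We have $f'(x)=-1/(1-x)$ on $[-1,0)$, and

$$f'(x)=-\frac65+\frac x{1250}+\frac1{1+x}\le-\frac15\quad\text{on }(0,1].$$

Thus the only stationary point is $x=1$. At the origin, $\partial f(0)=[-1,-1/5]$ and $\tilde\chi(0)=1/5$.

Following [7, Appendix A], replace $|\zeta|$ by $s(\zeta)=\sqrt{\zeta^2+4\mu^2}$ and $\max(\zeta,0)$ by $(\zeta+s(\zeta))/2$. Estimate the expectation by a sample average.

**PROPOSITION 4.1.** *Let $x_0\in[-1,0]$ and $h_0\le\mu_0\le10^{-2}$. For all $\tau\in(0,1)$, all sample sizes, and every realization of the samples, the iterates for (4.1) converge to the nonstationary point $0$.*

*Proof.* Fix a stage, write $\mu=\mu_t$, and note that $h_t\le\mu$. Let $\bar y\in[29,31]$ be the sample mean and $P=(cx+s(cx))/2$. Then

$$\tilde f_t'(x)=c(P-\bar y)\left(1+\frac{cx}{s(cx)}\right)+\frac x{s(x)(1+s(x))}.$$

For $x\le0$ we have $0<P\le\mu$, so this derivative is negative. For $3\mu\le x\le9\mu$, it is at least

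$$-\frac{31}{50}\cdot1.09+\frac{3/\sqrt{13}}{1+\sqrt{85}/100}>0.08.$$

Suppose that the stage starts at a point $x\le8\mu$, as the first stage does. No step to the right is accepted from $[3\mu,8\mu]$, so all its iterates are at most $8\mu$. The stencil cannot fail in $(4\mu,8\mu]$, where a left step improves the value. It cannot fail in $[-1,-h_t]$, where a right step does. Hence

$$-h_t<\tilde x_t\le4\mu_t\le8\mu_{t+1},$$

and the argument applies to the next stage.

No left step is accepted from a nonpositive point. All iterates of stage $t+1$ therefore lie in $[-h_t,8\mu_{t+1}]$, and these intervals shrink to $\{0\}$. ∎

This does not contradict [7, Theorem 3.1], because gradient consistency fails at the origin. It shows that this hypothesis cannot be dropped within the censored regression model. The method returns the sparse answer $x=0$ although the objective is strictly decreasing.

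## 5. Conclusions.

When the outer function has kinks of both signs and is smoothed without reference to the inner map, accuracy, curvature, and gradient consistency compete. For $G_m$ and fixed $\epsilon\in(0,1)$ with $1/(2\epsilon)$ not an integer, defect $\epsilon$ requires a condition number of order $m^{\lceil1/(2\epsilon)\rceil}$. An average of Huber functions with geometrically spaced widths attains this order. For objectives of the form (2.13), letting the number of widths and their ratio grow slowly restores the conclusion of [7, Theorem 3.1] with no consistency hypothesis.

Two questions remain open. When $1/(2\epsilon)$ is an integer $q\ge2$, our bounds only place $\kappa^*$ between the orders $m^q$ and $m^{q+1}$. Also, failure of an entire run is proved only for the class (3.3). For general smoothings, our lower bounds concern gradient limits and single stages.

## Appendix A. The proof of Theorem 2.9.

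Let $g=G'(\bar z;\cdot)$, which is continuous and piecewise linear [15, Chapter 4]. Consider $\phi(x)=G(\bar z+xd)$ for $x\in R$. Any selection function that is active at arbitrarily small $x>0$ has derivative $g(d)$ at $0$. Wherever $\phi'$ exists, it equals the derivative of an active selection function. Hence $\phi'(x)\to g(d)$ as $x\downarrow0$, and likewise $\phi'(x)\to-g(-d)$ as $x\uparrow0$. It follows that $\partial\phi(0)=\operatorname{con}\{g(d),-g(-d)\}$.

Take $H$ from Lemma 2.3. Defect zero, applied to $F(x)=\bar z+xd$ at the points $x_j=\mu_j\rho$, gives

$$\nabla H(\rho d)^Td\in\operatorname{con}\{g(d),-g(-d)\}\qquad\text{for all }\rho\in R,\ d\in R^M.\tag{A.1}$$

Let $r(d)=g(d)+g(-d)$. If $r\equiv0$, then (A.1) with $\rho=0$ shows that $g$ is linear. Otherwise, after changing the signs of $G$ and $\hat G$ if necessary, the open symmetric cone $U=\{d: r(d)<0\}$ is nonempty. We show that $g$ is concave. By (A.1),

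$$\nabla H(z)^Tz\ge g(z)\qquad\text{for } z\in U.\tag{A.2}$$

Fix $p\in U$ and a unit vector $u$. Since $g$ is piecewise linear, there is a number $\beta$ such that

$$g(p+bu)+g(p-bu)=2g(p)+2\beta b\quad\text{for all small } b\ge0.$$

Suppose that $\beta>0$. Set $b=\beta/(2\Gamma)$ and $z^\pm=\rho p\pm bu$. For large $\rho$, positive homogeneity gives $z^\pm\in U$ and $g(z^+)+g(z^-)=2\rho g(p)+2\beta b$. Since $|H-g|\le C$, the function

$$E(\rho)=H(z^+)+H(z^-)-2\rho g(p)$$

is bounded for large $\rho$. But (A.2) gives

$$\begin{aligned}\rho E'(\rho)&=\nabla H(z^+)^Tz^++\nabla H(z^-)^Tz^--2\rho g(p)-b\,u^T[\nabla H(z^+)-\nabla H(z^-)]\\&\ge2\beta b-2\Gamma b^2=\beta b.\end{aligned}$$

Thus $E$ grows at least logarithmically, a contradiction. Hence $\beta\le0$. In other words, no restriction of $g$ to a line has a convex corner in $U$. Therefore $g$, $g(-\cdot)$, and $r$ are concave on every segment contained in $U$.

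The function $\min\{r,0\}$ is piecewise affine on each line. It has no convex corner in $U$. It has none outside $U$ either, because there it attains its maximum. Consequently $-\min\{r,0\}$ is convex, even, and positively homogeneous. It is thus a seminorm, and its kernel $S=R^M\setminus U$ is a proper subspace.

If $S$ has codimension at least two, every segment is a limit of segments in $U$, so $g$ is concave by continuity.

If $S$ is a hyperplane with normal $\nu$, then $r(d)=-c|\nu^Td|$ for some $c>0$. On each open half-space, $g$ and $g(-\cdot)$ are concave and have a linear sum, so both are linear there. By continuity, $g$ is a linear function minus $(c/2)|\nu^Td|$, and is again concave. This proves the first assertion.

Near any point $\bar z$, a piecewise affine $G$ coincides with $G(\bar z)+G'(\bar z;\cdot-\bar z)$. Necessity in the second assertion follows.

For sufficiency, let $\hat G(\cdot,\mu)$ be the convolution of $G$ with a smooth, compactly supported probability density rescaled by $\mu$. Since $G$ is globally Lipschitz continuous, (2.1) holds. Each gradient of $\hat G$ is an average of nearby gradients of $G$, so its limits at $z$ lie in $\partial G(z)$. Every limit (2.2) therefore lies in $F'(x)^T\partial G(F(x))$. This set equals $\partial f(x)$ whenever $G$ or $-G$ is Clarke regular at $F(x)$ [8, Theorem 2.3.10], which is the case when $G$ is locally convex or concave. ∎
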